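# A Short Proof of the Consistency of Critical Values in Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model can only be simulated, the critical value of a test must also be learned from simulations. The main theorem of Dalmasso, Izbicki and Lee (2020) states that the critical value of their ACORE test, the smallest of finitely many estimated quantiles, is consistent. We give a four-sentence proof that uses only the definitions of a quantile and of convergence in probability. It does not require the individual quantiles to converge. The theorem specifies its limit by an equation, and we show that it fails unless this equation has exactly one solution. Our proof covers every remaining case, under a weaker assumption on the estimator. A similar argument proves the companion theorem on power, with a necessary correction for ties.

## 1. Introduction

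Many scientific models are available only as simulators. A frequentist test for such a model needs a statistic and a critical value, and usually neither has a closed form. The ACORE method of Dalmasso, Izbicki and Lee (2020), hereafter DIL, learns the statistic with a classifier. It then estimates the $\alpha$-quantile of the statistic at each null parameter and takes the smallest estimate as the critical value.

DIL give two guarantees for finite parameter spaces. Their Theorem 3.3 states that the critical value is consistent. We regard this as the main theorem, since their claims of validity for tests and confidence sets rest on it. Their Theorem 3.4 states that the power of ACORE tends to that of the likelihood ratio test.

Our proof comes from the fact that a minimum can be located without locating its terms. It lies in $[a,b]$ as soon as every term exceeds $a$ and one term is at most $b$. For quantiles, each of these conditions follows from a strict inequality about one value of a distribution function, and finitely many strict inequalities survive consistent estimation. This paper provides:

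1. a direct proof of the theorem on *critical values* (Theorem 1);
2. a *converse*, showing that the proof covers every model and level for which that theorem is true (Proposition 2);
3. a proof of the theorem on *power*, with a sharp term for ties (Theorem 3).

Read literally, both of DIL's theorems have counterexamples (Section 4). The first presupposes that its limit is well defined. The second presupposes that the likelihood ratio statistic has no atom at the cutoff. We make these two conditions explicit and prove that they are necessary.

### 1.1. Related Work

The calibration method of DIL was developed further by Masserano et al. (2023) and Dalmasso et al. (2024). Zhao (2026) studies its error at a finite simulation budget. He relates the extremal quantile to the worst-case size (his Lemma 2.2), and rewrites events about local quantiles as events about empirical distribution functions. This is the closest work we know in the likelihood-free literature. As summarized there, Theorem 8 of Dalmasso et al. (2024) extends DIL's main theorem to estimators that are consistent uniformly over the null; Remark 1 treats that setting. Maximizing simulated tail probabilities over a null hypothesis is an older idea (Dufour, 2006).

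Trapping an estimator between two fixed points is classical, and we claim no credit for it. It is the usual proof of consistency for a sample quantile (Serfling, 1980, Section 2.3) and for the root of a monotone estimating equation (van der Vaart, 1998, Lemma 5.10). It is also known that sample quantiles oscillate when the true quantile is not unique (Feldman and Tucker, 1966; Hosseini, 2010). Romano and Shaikh (2012) point out that close distribution functions need not have close quantiles, and they bound coverage directly. Our Proposition 4 is an instance of their approach.

**Novelty.** The only proof of the main theorem that we have examined in full is DIL's. It has three steps:

- (a) make the convergence of the estimated distribution functions uniform over the null;
- (b) deduce that every estimated quantile converges;
- (c) bound the error of the extremal quantile by the largest individual error.

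Step (b) is asserted without proof. The textbook way to complete it is to assume that every quantile is unique and run the two-point argument at every null parameter.

We run that argument once, on the minimum itself. Steps (a) and (c) disappear, and the whole proof is about as long as the missing justification of (b). No true quantile and no uniform distance enters it. It also applies in cases where (b) is false (Section 4). All proofs are in Appendix A.

**Notation.** The data $\mathcal D=(X_1,\dots,X_n)$ are i.i.d. from $F_\theta$, which has density $f_\theta$, for some $\theta\in\Theta$. The null hypothesis is a nonempty set $\Theta_0\subseteq\Theta$, and $\alpha\in(0,1)$ is fixed. The statistic is trained on $B$ simulations and calibrated on $B'$ further simulations. Both samples are independent of $\mathcal D$.

## 2. Quantiles and Tests in a Traditional Setting

**Quantiles.** A number $c$ is an $\alpha$-quantile of a distribution function $K$ if $K(c-)\le\alpha\le K(c)$. Because $K$ is nondecreasing,

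$$
K(t)<\alpha\ \Longrightarrow\ c>t,
\qquad\qquad
K(t)>\alpha\ \Longrightarrow\ c\le t. \tag{1}
$$

The usual choice is $c=\inf\{t:K(t)\ge\alpha\}$. Our theorems hold for any choice.

**Critical values.** For a real-valued statistic $\tau$, put

$$
F(t\mid\theta)=\mathbb P(\tau\le t\mid\theta),
\qquad
M(t)=\sup_{\theta\in\Theta_0}F(t\mid\theta).
$$

The function $M$ is nondecreasing. DIL specify the target critical value $C_B^*$ by the equation

$$
M(C_B^*)=\alpha. \tag{2}
$$

**Likelihood ratio test.** With $\mathcal L(\mathcal D;\theta)=\prod_i f_\theta(X_i)$, let

$$
\Lambda=\log\frac{\sup_{\theta\in\Theta_0}\mathcal L(\mathcal D;\theta)}{\sup_{\theta\in\Theta}\mathcal L(\mathcal D;\theta)}.
$$

The likelihood ratio test with cutoff $C^*\in\mathbb R$ is $\phi=\mathbb I(\Lambda<C^*)$, where the value 1 means rejection.

## 3. Guarantees for ACORE

### 3.1. Hypothesis Testing

**The test statistic.** Fix $p\in(0,1)$ and a reference distribution $G$, with density $g$, that dominates every $F_\theta$. A training point at $\theta$ is drawn from $F_\theta$ with probability $p$ and from $G$ otherwise. Let $\pi(x;\theta)$ be the conditional probability that a point $x$ came from $F_\theta$. By Bayes' rule, its odds are

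$$
\mathbb O(x;\theta)=\frac{\pi(x;\theta)}{1-\pi(x;\theta)}=\frac{p\,f_\theta(x)}{(1-p)\,g(x)}. \tag{3}
$$

A classifier supplies an estimate $\widehat\pi_B$, with odds $\widehat{\mathbb O}_B$. The ACORE statistic is

$$
\tau_B=\log\frac{\sup_{\theta\in\Theta_0}\prod_i\widehat{\mathbb O}_B(X_i;\theta)}{\sup_{\theta\in\Theta}\prod_i\widehat{\mathbb O}_B(X_i;\theta)}. \tag{4}
$$

For (4) to be defined, we take the denominator to be almost surely positive and finite.

**The estimated critical value.** Hold the trained classifier fixed and let $\tau=\tau_B$; any other real-valued statistic would serve equally well. Quantile regression on the calibration sample gives distribution functions $\widehat F_{B'}(\cdot\mid\theta)$ with $\alpha$-quantiles $\widehat c(\theta)$. Algorithm 1 of DIL returns

$$
C_{B,B'}=\inf_{\theta\in\Theta_0}\widehat c(\theta),
$$

and the test rejects when $\tau<C_{B,B'}$.

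**Theoretical guarantees.** Assumption 3.2 of DIL is that, as $B'\to\infty$,

$$
\Delta_{B'}(\theta):=\sup_{t\in\mathbb R}\big|\widehat F_{B'}(t\mid\theta)-F(t\mid\theta)\big|\xrightarrow{\ \mathbb P\ }0
\quad\text{for each }\theta\in\Theta_0. \tag{5}
$$

Their Theorem 3.3 asserts that if (5) holds and $\Theta$ is finite, then $C_{B,B'}$ converges in probability to a number $C_B^*$ satisfying (2). We need only the pointwise form of (5).

**Assumption 1.** For each $\theta\in\Theta_0$ and $t\in\mathbb R$, we have $\widehat F_{B'}(t\mid\theta)\to F(t\mid\theta)$ in probability as $B'\to\infty$.

**Theorem 1 (Critical values).** *Let $\Theta_0$ be finite and let Assumption 1 hold. Whenever $M(a)<\alpha<M(b)$,*

$$
\mathbb P(a\le C_{B,B'}\le b)\longrightarrow1 .
$$

*In particular, if (2) has exactly one solution $C_B^*$, then*

$$
C_{B,B'}\xrightarrow[B'\to\infty]{\ \mathbb P\ }C_B^*.
$$

DIL define the true quantiles $c_\alpha(\theta)$ by the equations $F(c_\alpha(\theta)\mid\theta)=\alpha$. If each of these has exactly one solution, then so does (2). Indeed, $M$ is below $\alpha$ to the left of $\min_{\theta\in\Theta_0}c_\alpha(\theta)$, equals $\alpha$ at that point, and exceeds $\alpha$ to its right. Theorem 1 therefore contains DIL's theorem whenever their definitions are unambiguous. In fact, it covers every case in which their theorem holds.

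**Proposition 2 (Converse).** *Fix a finite $\Theta_0$, the distribution functions $F(\cdot\mid\theta)$ and the level $\alpha$. The following are equivalent:*

1. *Equation (2) has exactly one solution.*
2. *For every estimator satisfying (5), $C_{B,B'}$ converges in probability to a solution of (2).*

**Remark 1.** Theorem 1 also holds for infinite $\Theta_0$, provided that for each fixed $t$ we have $\sup_{\theta\in\Theta_0}|\widehat F_{B'}(t\mid\theta)-F(t\mid\theta)|\to0$ in probability.

We now let the training size $B$ grow.

**Theorem 3 (Power).** *Let $\Theta$ be finite and let $\theta^*\in\Theta$ generate the data. Suppose that $\widehat\pi_B(X_1;\theta)\to\pi(X_1;\theta)$ in probability for each $\theta\in\Theta$. Suppose also that the cutoffs $\widehat C_B$ converge in distribution to a constant $C^*\in\mathbb R$. Then the test $\widehat\phi_B=\mathbb I(\tau_B<\widehat C_B)$ satisfies*

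$$
\limsup_{B\to\infty}\ \mathbb P(\widehat\phi_B\ne\phi\mid\theta^*)\ \le\ \mathbb P(\Lambda=C^*\mid\theta^*). \tag{6}
$$

*If the right side is zero, then $\mathbb P(\widehat\phi_B=1\mid\theta^*)\to\mathbb P(\phi=1\mid\theta^*)$. If it is positive, this convergence fails for some classifier and cutoffs that satisfy the hypotheses.*

DIL do not specify the law of the point at which the classifier is assumed to converge. Remark 2 shows that the other natural readings imply ours.

### 3.2. Confidence Sets

For a discrete statistic, (2) typically has no solution. The test is still asymptotically valid, by the following standard inequality (compare Romano and Shaikh, 2012, Lemma A.1).

**Proposition 4 (Validity).** *For any $\Theta_0$, any real-valued $\tau$ and each $\theta\in\Theta_0$,*

$$
\mathbb P(\tau<C_{B,B'}\mid\theta)\le\alpha+\mathbb E\,\Delta_{B'}(\theta).
$$

*Under (5), the right side tends to $\alpha$.*

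The ACORE confidence set consists of those $\theta$ for which the test of $\Theta_0=\{\theta\}$ does not reject. If (5) holds for each of these tests, the limit inferior of the coverage is therefore at least $1-\alpha$ at every $\theta$. This requires neither a finite parameter space nor a continuous statistic.

## 4. Toy Examples

**A Bernoulli model.** The literal statements can fail even with an exact classifier and ordinary sample quantiles. Let $n=1$, $X\sim\mathrm{Ber}(\theta)$, $\Theta=\{1/4,3/4\}$, $\Theta_0=\{1/4\}$ and $G=\mathrm{Ber}(1/2)$. With the exact odds, $\tau=\Lambda=-X\log3$, so $M$ takes only the values $0$, $1/4$ and $1$. Calibrate with the empirical distribution function, which satisfies (5), and its usual quantile.

- For $\alpha=0.1$, equation (2) has no solution.
- For $\alpha=1/4$, every point of $[-\log3,0)$ is a solution. The estimated critical value is $-\log3$ if at least a quarter of the simulated points equal 1, and is $0$ otherwise. By the central limit theorem, each outcome has limiting probability $1/2$. The estimate thus converges to no constant.
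- With $C^*=-\log3$, the likelihood ratio test never rejects. With $\widehat C_B=C^*+1/B$, ACORE rejects exactly when $X=1$. At $\theta^*=3/4$, the two powers are $0$ and $3/4$ for every $B$.

**A convergent minimum with a divergent term.** Let $\Theta_0=\{1,2\}$ and $\alpha=1/2$. Let $\tau$ be uniform on $[-5,-4]$ under $\theta=1$, and uniform on $[-3,-2]\cup[-1,0]$ under $\theta=2$. Such a statistic arises from (4): take $n=1$, give $X$ these laws, add one alternative parameter, and let the estimated odds be $e^x$ on $\Theta_0$ and $1$ at the alternative.

Here $M=F(\cdot\mid1)$, so Theorem 1 gives $C_{B,B'}\to-9/2$ in probability for every estimator satisfying (5). Now take the estimator (8) of Appendix A, which satisfies (5). By (1), it has $\widehat c(2)>-1$ for even $B'$ and $\widehat c(2)\le-2$ for odd $B'$. The conclusion of the main theorem holds in this example, but step (b) of its original proof does not.

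## 5. Conclusions

The consistency of the ACORE critical value follows from $|\Theta_0|+1$ strict inequalities at two fixed points. The argument needs only pointwise consistency, and it applies exactly when the target critical value is well defined. The theorem on power follows from the persistence of one further strict inequality. These results concern limits; for the error of the critical value at a finite simulation budget, see Zhao (2026).

## References

Dalmasso, N., Izbicki, R., and Lee, A. B. (2020). Confidence sets and hypothesis testing in a likelihood-free inference setting. *ICML*, PMLR 119. arXiv:2002.10399.

Dalmasso, N., Masserano, L., Zhao, D., Izbicki, R., and Lee, A. B. (2024). Likelihood-free frequentist inference: Bridging classical statistics and machine learning for reliable simulator-based inference. *Electronic Journal of Statistics*, 18(2). arXiv:2107.03920.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. *Journal of Econometrics*, 133, 443–477.

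Feldman, D., and Tucker, H. G. (1966). Estimation of non-unique quantiles. *Annals of Mathematical Statistics*, 37, 451–457.

Hosseini, R. (2010). Divergence of sample quantiles. arXiv:1005.2781.

Masserano, L., Dorigo, T., Izbicki, R., Kuusela, M., and Lee, A. B. (2023). Simulator-based inference with Waldo: Confidence regions by leveraging prediction algorithms and posterior estimators for inverse problems. *AISTATS*. arXiv:2205.15680.

Romano, J. P., and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Annals of Statistics*, 40, 2798–2822.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

## A. Proofs

**Proof of Theorem 1.** Since $M(a)<\alpha<M(b)$, there is a $\theta_1\in\Theta_0$ such that

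$$
F(a\mid\theta)<\alpha\ \text{ for all }\theta\in\Theta_0,
\qquad
F(b\mid\theta_1)>\alpha. \tag{7}
$$

These are finitely many strict inequalities, so by Assumption 1, with probability tending to one, they all hold with $\widehat F_{B'}$ in place of $F$. When they do, (1) gives $\widehat c(\theta)>a$ for all $\theta\in\Theta_0$ and $\widehat c(\theta_1)\le b$, whence $a\le C_{B,B'}\le b$.

If $C_B^*$ is the only solution of (2), monotonicity gives $M(C_B^*-\varepsilon)<\alpha<M(C_B^*+\varepsilon)$ for every $\varepsilon>0$, so we may take $a=C_B^*-\varepsilon$ and $b=C_B^*+\varepsilon$. ∎

**Proof of Proposition 2.** Theorem 1 shows that the first statement implies the second. If (2) has no solution, the second statement fails already for $\widehat F_{B'}=F$.

Suppose that (2) has two solutions $u<v$. Set

$$
\widehat F_{B'}(t\mid\theta)=F(t\mid\theta)^{\gamma},
\qquad
\gamma=1+\frac{(-1)^{B'}}{B'+1}. \tag{8}
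$$

These are distribution functions. They satisfy (5), because $x^\gamma\to x$ uniformly on $[0,1]$ as $\gamma\to1$.

For even $B'$, we have $\widehat F_{B'}(v\mid\theta)\le\alpha^\gamma<\alpha$ for all $\theta\in\Theta_0$, so $C_{B,B'}\ge v$ by (1). For odd $B'$, choose $\theta\in\Theta_0$ with $F(u\mid\theta)=\alpha$. Then $\widehat F_{B'}(u\mid\theta)=\alpha^\gamma>\alpha$, so $C_{B,B'}\le u$. Hence $C_{B,B'}$ does not converge. ∎

**Proof of Remark 1.** Finiteness was used only to transfer the inequalities at $a$ in (7) simultaneously. They all transfer on the event

$$
\sup_{\theta\in\Theta_0}\big|\widehat F_{B'}(a\mid\theta)-F(a\mid\theta)\big|<\alpha-M(a),
$$

whose probability tends to one. The rest of the proof is unchanged. ∎

**Proof of Theorem 3.** All probabilities are computed under $\theta^*$. Define

$$
H_B=\max_{\theta\in\Theta_0}\prod_i\widehat{\mathbb O}_B(X_i;\theta)
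-e^{\widehat C_B}\max_{\theta\in\Theta}\prod_i\widehat{\mathbb O}_B(X_i;\theta),
$$

and define $H$ in the same way from $\mathbb O$ and $C^*$. By (4), $\widehat\phi_B=\mathbb I(H_B<0)$.

Almost surely, $g(X_i)>0$ for all $i$ and $\mathcal L(\mathcal D;\theta^*)>0$. By (3), $H$ is then a positive multiple of $e^\Lambda-e^{C^*}$. Thus $\phi=\mathbb I(H<0)$, and $H=0$ exactly when $\Lambda=C^*$.

The variable $H_B$ is a fixed continuous function of $\widehat C_B$ and the finitely many numbers $\widehat\pi_B(X_i;\theta)\in[0,1)$. These numbers converge in probability to $\pi(X_i;\theta)\in[0,1)$. Also $\widehat C_B\to C^*$ in probability, because the limit is constant. Like DIL, we use the fact that continuous functions preserve convergence in probability (van der Vaart, 1998, Theorem 2.3). It gives $H_B\to H$ in probability.

The two tests can disagree only if $|H_B-H|\ge|H|$. Hence, for every $\delta>0$,

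$$
\mathbb P(\widehat\phi_B\ne\phi)\le\mathbb P(|H|\le\delta)+\mathbb P(|H_B-H|>\delta).
$$

Letting $B\to\infty$ and then $\delta\downarrow0$ proves (6). The two powers differ by at most $\mathbb P(\widehat\phi_B\ne\phi)$, which gives the second claim.

For the last claim, take $\widehat\pi_B=\pi$ and $\widehat C_B=C^*+1/B$. The power of $\widehat\phi_B$ then tends to $\mathbb P(\Lambda\le C^*)=\mathbb P(\phi=1)+\mathbb P(\Lambda=C^*)$. ∎

**Remark 2.** Fix $\theta$ and $\varepsilon>0$, and let $r_B(x)=\mathbb P(|\widehat\pi_B(x;\theta)-\pi(x;\theta)|>\varepsilon)$. The hypothesis on the classifier in Theorem 3 says that $\int r_B\,dF_{\theta^*}\to0$.

If the classifier is consistent at each fixed $x$, this follows by dominated convergence. Suppose instead that $\int r_B\,dQ\to0$ for a law $Q$ that dominates $F_{\theta^*}$, such as $G$ or the training mixture. With $\rho=dF_{\theta^*}/dQ$, we have, for every $k>0$,

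$$
\int r_B\,dF_{\theta^*}\le k\int r_B\,dQ+F_{\theta^*}(\rho>k).
$$

The hypothesis follows on letting $B\to\infty$ and then $k\to\infty$.

**Proof of Proposition 4.** Condition on the calibration sample, which is independent of $\mathcal D$. Since $C_{B,B'}\le\widehat c(\theta)$, the conditional probability of rejection is at most

$$
F(\widehat c(\theta)-\mid\theta)
\le\widehat F_{B'}(\widehat c(\theta)-\mid\theta)+\Delta_{B'}(\theta)
\le\alpha+\Delta_{B'}(\theta).
$$

Taking expectations gives the bound. Since $0\le\Delta_{B'}(\theta)\le1$, condition (5) implies $\mathbb E\,\Delta_{B'}(\theta)\to0$. ∎
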